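# Model-Free Representation Learning for Low-Rank Factored Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$-player general-sum Markov games in which each player's local state evolves by a rank-$d$ kernel that reads at most $L$ local states. The known guarantee for these games requires a class of complete transition models and scales as $d^{2(L+1)^2}$. We ask whether a class of features alone is enough. In that case the kernel cannot be estimated, and Bellman backups can span $d^M$ dimensions. We show that equilibria are nevertheless learnable. With horizon $H$, at most $\tilde A$ actions per player and at most $F$ candidate features per factor, an $\varepsilon$-approximate Nash, correlated or coarse correlated equilibrium can be learned from
$$\tilde O\big(M^4H^6d^3\,(d+H\log 3F)\,\min\{F,\ d^L\tilde A\}/\varepsilon^2\big)$$
episodes, for arbitrary known rewards. A lower bound, valid even when the emissions are known, matches this up to logarithms and a fixed polynomial in $M,H,d$. The optimal exponent of $d$ is therefore $L+O(1)$, and the exponential dependence on $L$ is entirely the cost of choosing among features. The results concern sample complexity only.

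## 1 Introduction

Large multi-agent systems often have local dynamics and rich local observations. Ni et al. (2022) proposed the *low-rank factored Markov game* to capture both properties. Given the current state and actions, the next local states are independent, and that of player $i$ has law $\phi_i(s[Z_i],a_i)^\top w_i(\cdot)$. The feature $\phi_i$ and the emission $w_i$ are unknown and $d$-dimensional, and the neighborhood $Z_i$ has size at most $L$.

Their algorithm uses a number of samples polynomial in the number of players, but it needs a finite class containing every emission $w_i$. They point out that emissions are usually much harder to model than features. Their feature-only algorithm, however, covers only unfactored block games.

In an unfactored low-rank model, the emission can be ignored because every Bellman backup is linear in $d$ features. In a factored game, a backup is linear only in $\phi_1\otimes\cdots\otimes\phi_M$, which has dimension $d^M$. Estimating the kernel is no alternative, since already for $d=1$ an emission is an arbitrary distribution on an arbitrarily large set. Neither the models nor the values form a small class. This raises the question:

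> *Can a low-rank factored Markov game be learned from a feature class alone, and what does the unknown representation cost?*

We answer both parts. Write $\kappa=\min\{F,d^L\tilde A\}$.

1. **Features suffice.** We give an algorithm that learns an approximate equilibrium from $\kappa\cdot\mathrm{poly}(M,H,d,\log F)/\varepsilon^2$ episodes, up to logarithms. It assumes no emission class, latent decodability, reachability, norm bound or reward structure. To our knowledge, no such guarantee was known even with a single decision maker.
2. **The exponent is linear in $L$.** With less prior knowledge, the bound replaces the factor $d^{2(L+1)^2}\tilde A^{2(L+1)}$ of Ni et al. by $d^{L+4}\tilde A$.
3. **The cost $\kappa$ is necessary.** We prove a lower bound of order $H^2\kappa\log(2+F/\kappa^2)/\varepsilon^2$ for games with known emissions.

### 1.1 Related Works

**Markov games with function approximation.** The closest work is Ni et al. (2022), whose Theorem 4.3 we improve statistically. Their algorithm uses likelihood and planning oracles, whereas ours enumerates features and states. The general frameworks of Chen et al. (2022), Foster et al. (2023) and Xiong et al. (2023) pay for the size of a model class or a value class. Given an emission class, one should expect such frameworks to yield some bound of the form $d^{O(L)}$. Our main point is that this class is unnecessary.

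**Factored models.** Sample-efficient learning of tabular factored MDPs goes back to Kearns and Koller (1999). Sun et al. (2019) show that algorithms which see states only through a class of Q-functions can need exponentially many episodes there. This does not conflict with our result: as in the low-rank literature, "model-free" here means that no emission class is supplied. Misra et al. (2021) treat factored MDPs with decodable latent states, and also discover the grouping of observations, which is given here. Ren et al. (2025) build local spectral representations for network MDPs from exponential decay of influence, which can fail for global rewards.

**Representation learning in RL.** Unfactored low-rank MDPs can be learned with a model class (Agarwal et al., 2020), for which Huang and Cheng (2026) give near-optimal rates. They can also be learned with a feature class alone (Modi et al., 2021; Mhammedi et al., 2023). Applied to a factored game, these results see rank $d^M$.

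**Origins of the techniques.** Recombining independent coordinates across samples appears in product-form Monte Carlo (Kuntz et al., 2022) and counterfactual data augmentation (Pitis et al., 2020). Our nonnegative kernels on sampled states follow the idea of the emulators of Golowich et al. (2023). We also use selection by pairwise tests (Birgé, 2006), clipped error recursions (Kaufmann et al., 2021), policy replay (Cui et al., 2023; Wang et al., 2023) and the coverability potential (Xie et al., 2023). The new steps are a bound on the error of a global backup by a sum of local errors, and a two-level exploration scheme that pays for $\kappa$ only once.

## 2 Problem Settings

The state space is $\mathcal S=\prod_{i=1}^M\mathcal S_i$ and the joint action space is $\mathcal A=\prod_{i=1}^M\mathcal A_i$, with $|\mathcal A_i|\le\tilde A$. The sets $\mathcal S_i$ are finite, but their sizes never enter our bounds. An episode starts from a distribution $d_1$ and reveals $H$ transitions. As in Ni et al., $d_1$ and the rewards $r_{h,i}:\mathcal S\times\mathcal A\to[0,1]$ are known.

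We write $x=(s,\boldsymbol a)$ and $P(x)=P(\cdot\mid x)$. For a signed measure $p$, we write $pf=\sum_yp(y)f(y)$. The set of distributions on $Y$ is $\Delta_Y$.

### 2.1 Solution Concepts

Fix a kernel $P$, a player $i$ and a Markov policy $\pi=\{\pi_h:\mathcal S\to\Delta_{\mathcal A}\}$. The value $V^\pi_{h,i}$ and the best-deviation value $V^{\dagger,\pi}_{h,i}$ both solve a recursion
$$U_{H+1}=0,\qquad U_h(s)=\max_{q\in\mathcal B_h(s)}\mathbb E_{\boldsymbol a\sim q}\big[r_{h,i}(s,\boldsymbol a)+P_h(s,\boldsymbol a)U_{h+1}\big].\tag{1}$$
For $V^\pi$, take $\mathcal B_h(s)=\{\pi_h(s)\}$. For $V^{\dagger,\pi}$, take the laws obtained from $\pi_h(s)$ by replacing $a_i$ with a constant (Nash and coarse correlated equilibria, NE and CCE) or with a function of $a_i$ (correlated equilibria, CE).

**Definition 2.1.** Let $\mathrm{Gap}(\pi;P)=\max_i\mathbb E_{s\sim d_1}[V^{\dagger,\pi}_{1,i}(s)-V^\pi_{1,i}(s)]$. A policy is an $\varepsilon$-approximate CCE or CE if the corresponding gap under the true kernel $P^\star$ is at most $\varepsilon$. An $\varepsilon$-approximate NE is an $\varepsilon$-approximate CCE that is a product policy.

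We fix one of the three notions throughout.

### 2.2 Low-Rank Factored Markov Games

**Definition 2.2** (Ni et al., 2022, with the norm bounds omitted). The game is low-rank factored if there are known sets $Z_i\subseteq[M]$ with $|Z_i|\le L$, and $\mathbb R^d$-valued maps $\phi^\star_{h,i},w^\star_{h,i}$, such that
$$P^\star_h(x)=\bigotimes_{i=1}^MP^\star_{h,i}(x),\qquad P^\star_{h,i}(y\mid x)=\phi^\star_{h,i}(s[Z_i],a_i)^\top w^\star_{h,i}(y),$$
where each $P^\star_{h,i}(x)$ is a distribution on $\mathcal S_i$.

We call $c=(h,i)$ a *factor* and $(s[Z_i],a_i)$ its *input*. Functions of the input are also regarded as functions of $x$.

**Learning objective.** For each factor, the learner receives a class $\Phi_c\ni\phi^\star_c$ of at most $F$ maps from inputs to $\mathbb R^d$. It knows nothing about $w^\star_c$. It controls all players and must output an approximate equilibrium after few episodes. We write $\Phi=\prod_c\Phi_c$, so $|\Phi|\le F^{MH}$.

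## 3 Algorithm Description

The algorithm runs in rounds. Each round builds one candidate game for every $\phi\in\Phi$, and then explores in order to choose among them.

> **Algorithm 1: Learning by recombination**
>
> **Input:** parameters $\iota,\beta,T,R_0$. Start with an empty list $\Xi$ of policies.
>
> **For** round $k=1,\dots,3R_0$:
>
> 1. Separately for each $h$, run every policy in $\Xi$ for one new episode. Let $\mathcal D_h$ consist of the step-$h$ transitions of these episodes.
> 2. For $h=H,\dots,1$, build the candidate kernels (Section 3.1) and plan in them (Section 3.2).
> 3. For $t=1,\dots,T$, choose $\phi_t,\psi_t$ (Section 3.3), run $\xi_t=\xi^{\phi_t,\psi_t}$ for one episode, and append $\xi_t$ to $\Xi$.
> 4. Let $t^\star$ minimize $\Gamma(\phi_t,\psi_t)$. Set $\hat P^{(k)}=\hat P^{\phi_{t^\star}}$ and $\pi^{(k)}=\pi^{\phi_{t^\star}}$.
>
> **Return** the policy $\pi^{(j)}$, $j\le R_0$, that minimizes the median of $\mathrm{Gap}(\pi^{(j)};\hat P^{(k)})$ over $R_0<k\le3R_0$.

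### 3.1 Candidate Kernels

Discard zero features and restrict each feature to the span of its range. By Lemma D.1, each $\phi_c\in\Phi_c$ has a distribution $\varpi$ on inputs such that $\Sigma_c^\phi=\mathbb E_\varpi[\phi_c\phi_c^\top]$ satisfies $\phi_c(x)^\top(\Sigma_c^\phi)^{-1}\phi_c(x)\le d$ for all $x$.

At step $h$ we have data $\mathcal D_h=\{(x^\tau,y^\tau)\}_{\tau\le n}$ and a finite family $\mathcal V_{h+1}$ of functions $\mathcal S\to[0,1]$, starting from $\mathcal V_{H+1}=\{0\}$. Let $Y_i$ contain the observed local states $y_i^\tau$ and one fixed element of $\mathcal S_i$.

The discriminators for $c=(h,i)$ are the slices of $\mathcal V_{h+1}$ along all recombinations of these local states:
$$\mathcal F_c=\Big\{V(\cdot,y_{-i}):V\in\mathcal V_{h+1},\ y_{-i}\in\prod_{j\ne i}Y_j\Big\},\qquad\|p\|_c=\max_{f\in\mathcal F_c}|pf|.$$
For each feature, form the ridge estimate
$$\Lambda_c^\phi=\iota\Sigma^\phi_c+\sum_\tau\phi_c(x^\tau)\phi_c(x^\tau)^\top,\qquad G^\phi_c(x)=\sum_\tau\phi_c(x)^\top(\Lambda^\phi_c)^{-1}\phi_c(x^\tau)\,\delta_{y_i^\tau}.$$
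This is a signed measure, and a product of $M$ such measures can have exponentially large norm. We therefore project before multiplying:
$$\hat P^\phi_c(x)\in\arg\min_{p\in\Delta_{Y_i}}\|p-G^\phi_c(x)\|_c,\qquad\hat P^\phi_h(x)=\bigotimes_i\hat P^\phi_{h,i}(x).$$
Finally, define
$$\sigma_c^\phi(x)=\sqrt{d\iota}\,\|\phi_c(x)\|_{(\Lambda_c^\phi)^{-1}},\qquad b_c^\phi(x)=\min\{1,22\sigma^\phi_c(x)\}.$$
Ties are broken by fixed rules everywhere. Thus $\hat P_c^\phi$ and $b_c^\phi$ depend on $\phi$ only through $\phi_c$, and on $x$ only through the input of $c$.

### 3.2 Planning

Let $\pi^\phi_h(s)$ be an equilibrium of the normal-form game with payoffs $r_{h,i}(s,\cdot)+\hat P_h^\phi(s,\cdot)V^{\pi^\phi}_{h+1,i}$, where values are computed under $\hat P^\phi$. Induction in (1) gives $\mathrm{Gap}(\pi^\phi;\hat P^\phi)\le0$.

For $\phi,\psi\in\Phi$, the following quantities bound the error of $\hat P^\phi$ under the hypothesis that $\psi$ is the true feature:
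$$u_c^{\phi,\psi}(x)=\|\hat P^\phi_c(x)-\hat P^\psi_c(x)\|_c+2b_c^\psi(x),\qquad u_h^{\phi,\psi}=\sum_iu_{h,i}^{\phi,\psi},$$
$$W^{\phi,\psi}_{H+1}=0,\qquad W_h^{\phi,\psi}(s)=\min\Big\{1,\max_{\boldsymbol a}\big[2u_h^{\phi,\psi}(s,\boldsymbol a)+\hat P_h^\phi(s,\boldsymbol a)W_{h+1}^{\phi,\psi}\big]\Big\}.$$
Let $\xi^{\phi,\psi}$ be the policy that plays the maximizing joint action, and let $\Gamma(\phi,\psi)=\mathbb E_{d_1}W_1^{\phi,\psi}$.

The family $\mathcal V_h$ consists of:

- all functions $W_h^{\phi,\psi}$;
- the functions $V^\pi_{h,i}/H$ and $V^{\dagger,\pi}_{h,i}/H$ computed under $\hat P^\phi$, for all $\phi$, all $i$ and all $\pi\in\{\pi^\phi,\pi^{(1)},\dots,\pi^{(k-1)}\}$.

This family is determined by the earlier rounds and by $\mathcal D_h,\dots,\mathcal D_H$.

### 3.3 Representation Learning

Let $(x_h^\tau,y_h^\tau)$ be the step-$h$ transition in the $\tau$-th episode of line 3 of the current round. For a tuple of functions $g=(g_c)_c$, put
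$$S_t(g)=\sum_{\tau<t}\sum_{c=(h,i)}g_c(x_h^\tau)^2.$$
We compare two candidates on the discriminator where they disagree most. Let $f_c^\tau\in\mathcal F_c$ maximize $|(\hat P_c^\phi(x_h^\tau)-\hat P_c^\psi(x_h^\tau))f|$, chosen symmetrically in $\phi$ and $\psi$. Define
$$\mathcal L_t(\phi,\psi)=\frac12\sum_{\tau<t}\sum_{c=(h,i)}\Big[\big(f_c^\tau(y^\tau_{h,i})-\hat P_c^\phi(x_h^\tau)f_c^\tau\big)^2-\big(f_c^\tau(y^\tau_{h,i})-\hat P_c^\psi(x_h^\tau)f_c^\tau\big)^2\Big],$$
so that $\mathcal L_t(\phi,\psi)=-\mathcal L_t(\psi,\phi)$. Line 3 uses
$$\phi_t\in\arg\min_{\phi}\max_\psi\mathcal L_t(\phi,\psi),\qquad\psi_t\in\arg\max_\psi\big\{\Gamma(\phi_t,\psi):S_t(u^{\phi_t,\psi})\le\beta\big\}.$$
If no $\psi$ is feasible, set $\psi_t=\phi_t$.

## 4 Theoretical Results

Recall that $\kappa=\min\{F,d^L\tilde A\}$.

**Theorem 4.1 (PAC guarantee).** Let $\varepsilon,\delta\in(0,1]$ and $\ell=C\log\big(2MHd\kappa\log(3F)/(\varepsilon\delta)\big)$, for a large absolute constant $C$. Run Algorithm 1 with
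$$\iota=10(MH\log F+MH\ell+Md\ell),\qquad\beta=10^5d\iota,$$
$$R_0=\lceil2MHd\ell\rceil,\qquad T=\lceil2\cdot10^5MH^3\kappa\beta\ell/\varepsilon^2\rceil.$$
With probability at least $1-\delta$, the output is an $\varepsilon$-approximate NE, CCE or CE, as requested. The number of episodes is
$$O\left(\frac{M^4H^6d^3\,(d+H\log3F)\,\kappa\,\ell^4}{\varepsilon^2}\right).$$

A model class supplies a feature class of no larger size, so the theorem also applies in the model-based setting. There, Ni et al. need $\tilde O(M^4H^6d^{2(L+1)^2}\tilde A^{2(L+1)}/\varepsilon^2)$ iterations for constant $L$, each collecting order $H$ trajectories. Counted in trajectories, our bound has the same powers of $M$ and $H$. Their quadratic exponent comes from a bonus that reads neighbors of neighbors. Each of our error terms reads the input of a single factor.

The two loops of the algorithm play different roles. New value functions require fresh data, and refreshing after each of the roughly $\kappa$ discoveries would cost $\kappa^2$. We show that a round fails only when it explores a substantially new direction of a true $d$-dimensional feature, which happens $\tilde O(MHd)$ times. The search among features takes place within a round and reuses its data. The learner cannot tell which rounds failed, so it ends by taking a median.

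**Remark 4.1.** Locality is used only in the first half of Lemma B.5. If features may read the whole state and joint action, Theorem 4.1 still holds with $\kappa=F$. One may also replace $a_i$ in Definition 2.2 by any fixed function of $\boldsymbol a$ with at most $\tilde A$ values. This covers single-agent factored MDPs with a common action.

**Theorem 4.2 (Lower bound).** Let $L,d,\tilde A,F\ge2$, $M\ge L+1$, $H\ge2(L\lceil\log_2d\rceil+3)$ and $\varepsilon\in(0,1]$. There are feature classes of size at most $F$, and a family of games realized by them with common known emissions, for which the following holds. If an algorithm runs $n$ episodes and returns an $\varepsilon$-approximate NE, CCE or CE with probability at least $3/4$ in every game of the family, then
$$n\ge c_0\,\frac{H^2\kappa\log(2+F/\kappa^2)}{\varepsilon^2}$$
for an absolute constant $c_0>0$.

In this parameter range, the minimax sample complexity is thus
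$$\min\{F,d^L\tilde A\}\,\log(F)/\varepsilon^2,$$
up to a fixed polynomial in $M,H,d$ and $\ell$, whether or not the emissions are known. It grows linearly in $F$ until $F$ reaches $d^L\tilde A$, and logarithmically afterwards. The proofs are in Appendices B and C.

## 5 Discussion and Future Works

Unknown emissions cost only a polynomial factor in low-rank factored Markov games, while unknown features cost $\min\{F,d^L\tilde A\}$. We have not determined the optimal polynomial factor in $M,H,d$, or the complexity for horizons shorter than those in Theorem 4.2. Algorithm 1 is not computationally efficient, and it remains open whether regression and planning oracles can achieve a similar bound.

## Appendix A. Additional Notations

Let $R=3R_0$ and $N=RT+1$. The number $N$ is bounded by a fixed polynomial in $M,H,d,\kappa,\log3F,1/\varepsilon$ and $\ell$. Hence, for large $C$,
$$\ell\ge\log(24M^2HdN/\delta).\tag{2}$$
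In every round, $|\mathcal D_h|<N$, $|Y_i|\le N$ and $|\mathcal V_h|\le3MRF^{2MH}$.

We write $\mathbb E^\xi$ for the expectation over a fresh episode of the true game under a fixed policy $\xi$. Inside this expectation, a function indexed by $c=(h,i)$ is evaluated at step $h$. Within a round, define
$$b^\star=b^{\phi^\star},\qquad e_c^\phi(x)=\|\hat P_c^\phi(x)-\hat P_c^{\phi^\star}(x)\|_c,\qquad\bar S_t(g)=\sum_{\tau<t}\sum_c\mathbb E^{\xi_\tau}[g_c^2].$$
Let $\mathcal G_c=\{e_c^\phi,b_c^\phi:\phi\in\Phi\}$ and $\mathcal G=\prod_c\mathcal G_c$. Each $\mathcal G_c$ consists of at most $2F$ functions from the inputs of $c$ to $[0,1]$.

Let $\Xi_k$ be the list at the start of round $k$, with $\Xi_{R+1}$ the final list, and put
$$\bar\Lambda_c^{(k)}=\iota\Sigma_c^{\phi^\star}+\sum_{\xi\in\Xi_k}\mathbb E^\xi[\phi_c^\star\phi_c^{\star\top}].$$
Call round $k$ *good* if
$$\sum_c\mathrm{tr}\Big[(\bar\Lambda_c^{(k)})^{-1}\big(\bar\Lambda_c^{(k+1)}-\bar\Lambda_c^{(k)}\big)\Big]\le1.$$

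## Appendix B. Analysis of the Algorithm

### B.1 High Probability Events

Let $\mathcal E$ be the event that the following hold in every round $k$, good or not.

- $\mathcal E_1$: for all $h$, $x$, $V\in\mathcal V_{h+1}$ and $p_i\in\Delta_{Y_i}$,
$$\|\hat P^{\phi^\star}_{h,i}(x)-P^\star_{h,i}(x)\|_{h,i}\le b^\star_{h,i}(x)\quad\text{for every }i,\tag{3}$$
$$\Big|\Big(\bigotimes_ip_i-P_h^\star(x)\Big)V\Big|\le\sum_i\Big(\|p_i-P^\star_{h,i}(x)\|_{h,i}+b^\star_{h,i}(x)\Big).\tag{4}$$
- $\mathcal E_2$: $\Lambda_c^{\phi^\star}\succeq\frac12\bar\Lambda_c^{(k)}$ for all $c$.
- $\mathcal E_3$: $\mathcal L_t(\phi,\phi^\star)\ge\frac18S_t(e^\phi)-S_t(b^\star)-\iota$ for all $\phi$ and $t$.
- $\mathcal E_4$: $S_t(g)\le2\bar S_t(g)+\iota$ and $\bar S_t(g)\le2S_t(g)+\iota$ for all $g\in\mathcal G$ and $t$.

**Lemma B.1 (Recombination).** For a fixed round and step $h$, inequalities (3) and (4) hold for all $x,V,p_i$ with probability at least $1-e^{-\ell}$.

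*Proof.* Condition on the earlier rounds, on $\mathcal D_{h+1},\dots,\mathcal D_H$, and on the points $x^1,\dots,x^n$ of $\mathcal D_h$. Then $\mathcal V_{h+1}$ is fixed, and the variables $y_i^\tau\sim P^\star_{h,i}(x^\tau)$ are independent over both $\tau$ and $i$. We drop $h$ and the stars: $P_i,\phi_i,w_i,\Sigma_i,\varpi_i,\Lambda_i,G_i,\hat P_i,\sigma_i$ all refer to the true kernel or feature.

*Step 1: a finite set of tests.* Let $\mu_i=\iota\varpi_i+\sum_\tau\delta_{x^\tau}$, a measure on inputs, so that $\Lambda_i=\sum_z\mu_i(z)\phi_i(z)\phi_i(z)^\top$. For any $f$, we have $P_i(x)f=\phi_i(x)^\top\theta_f$ with $\theta_f=\sum_yw_i(y)f(y)$. Cauchy–Schwarz gives
$$(P_i(x)f)^2\le\frac{\sigma_i(x)^2}{d\iota}\sum_z\mu_i(z)(P_i(z)f)^2.\tag{5}$$
Taking $f=1$ yields $\sigma_i(x)^2\ge d\iota/(\iota+n)\ge1/N$, so $\sigma_i(x)\ge1/N$.

The rows $P_i(x)$ lie in the $\ell_1$ unit ball of a space of dimension at most $d$. By the volume bound on covering numbers, the inputs split into at most $(5N)^d$ classes, within each of which rows differ by at most $1/N$ in $\ell_1$. Represent each class by an input minimizing $\sigma_i$, and let $\bar x_i$ be the representative of $x$. Then
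$$\sigma_i(\bar x_i)\le\sigma_i(x),\qquad\|P_i(\bar x_i)-P_i(x)\|_1\le\sigma_i(x).\tag{6}$$

Let $\mathcal Q_j$ consist of the representative rows of $P_j$ and the point masses on $Y_j$, so $|\mathcal Q_j|\le(6N)^d$. Let $\mathcal F_i^+$ consist of the constant $1$ and all functions
$$y\mapsto\Big(\bigotimes_{j\ne i}q_j\Big)V(y,\cdot),\qquad V\in\mathcal V_{h+1},\ q_j\in\mathcal Q_j.$$
This class contains $\mathcal F_i$, takes values in $[0,1]$, and has size at most $2|\mathcal V_{h+1}|(6N)^{d(M-1)}$. It is independent of $(y_i^\tau)_\tau$. In Steps 2 and 3 we fix $i$ and also condition on $\mathcal F_i^+$.

*Step 2: the ridge estimate.* For $f\in\mathcal F_i^+$, let $\eta^\tau=f(y_i^\tau)-P_i(x^\tau)f$. Then
$$(G_i(x)-P_i(x))f=\phi_i(x)^\top\Lambda_i^{-1}\Big(\sum_\tau\phi_i(x^\tau)\eta^\tau-\iota\Sigma_i\theta_f\Big).$$
Each coordinate of $\Lambda_i^{-1/2}\sum_\tau\phi_i(x^\tau)\eta^\tau$ is a weighted sum of the $\eta^\tau$ whose squared weights sum to at most one. By Hoeffding's inequality, all coordinates are at most $\sqrt\iota$ in absolute value, except with probability $2de^{-2\iota}$. Also,
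$$\|\iota\Sigma_i\theta_f\|^2_{\Lambda_i^{-1}}\le\iota\,\theta_f^\top\Sigma_i\theta_f=\iota\,\mathbb E_{z\sim\varpi_i}(P_i(z)f)^2\le\iota.$$
Outside these exceptional events, therefore,
$$\|G_i(x)-P_i(x)\|_i\le2\sigma_i(x)\quad\text{for all }x.\tag{7}$$

*Step 3: an accurate distribution on $Y_i$ exists.* Let $\bar w(y)=\max_zP_i(y\mid z)$, whose total mass is at most $d$ by Lemma D.2. Fix a representative $\bar x$ and write $\sigma=\sigma_i(\bar x)$. Define
$$m(y)=\sum_z\mu_i(z)P_i(y\mid z)+\frac\iota d\bar w(y),\qquad\omega(y)=\frac{P_i(y\mid\bar x)}{m(y)},\qquad q=\sum_\tau\omega(y_i^\tau)\delta_{y_i^\tau},$$
with $0/0=0$. Applying (5) to the indicator of $y$ gives $P_i(y\mid\bar x)^2\le\sigma^2\bar w(y)m(y)/(d\iota)$. Consequently
$$0\le\omega\le\sigma/\iota,\qquad\sum_ym(y)\omega(y)^2\le\sigma^2/\iota.$$

The measure $m-\sum_\tau P_i(x^\tau)$ is nonnegative and has mass at most $2\iota$. Hence $|\mathbb E[qf]-P_i(\bar x)f|\le2\sigma$ for $f\in\mathcal F_i^+$. The summands of $qf$ lie in $[0,\sigma/\iota]$ and have total variance at most $\sigma^2/\iota$. Bernstein's inequality gives $|qf-\mathbb E[qf]|\le(\sqrt2+\frac23)\sigma\le3\sigma$, except with probability $2e^{-\iota}$.

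Suppose none of these exceptions occurs. Since $1\in\mathcal F_i^+$, the mass of $q$ is within $5\sigma$ of one. Normalize $q$ to obtain $\tilde p_i(\bar x)\in\Delta_{Y_i}$, choosing any element if $q=0$. Then $\|\tilde p_i(\bar x)-q\|_1\le5\sigma$. Together with (6), this gives, for every $x$,
$$\max_{f\in\mathcal F_i^+}|(\tilde p_i(\bar x_i)-P_i(\bar x_i))f|\le10\sigma_i(x),\qquad\|\tilde p_i(\bar x_i)-P_i(x)\|_i\le11\sigma_i(x).\tag{8}$$

Take a union bound over $i$, $f$ and the representatives. By (2) and the choice of $\iota$, the probability that (7) or (8) fails is at most
$$8M|\mathcal V_{h+1}|(6N)^{Md}e^{-\iota}\le24M^2RF^{2MH}(6N)^{Md}e^{-\iota}\le e^{-\ell}.$$

*Step 4: conclusion.* By the definition of the projection, (7) and (8),
$$\|\hat P_i(x)-G_i(x)\|_i\le\|\tilde p_i(\bar x_i)-G_i(x)\|_i\le13\sigma_i(x).$$
Hence $\|\hat P_i(x)-P_i(x)\|_i\le15\sigma_i(x)$. This distance is also at most one, which proves (3).

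For (4), pass through the product measures
$$\bigotimes_ip_i\ \to\ \bigotimes_i\tilde p_i(\bar x_i)\ \to\ \bigotimes_iP_i(\bar x_i)\ \to\ \bigotimes_iP_i(x),$$
changing one coordinate at a time. Consider the change in the expectation of $V$ when coordinate $i$ is replaced.

- In the first passage, the other coordinates are supported on the sets $Y_j$. The change is an average over $\mathcal F_i$, and is at most $\|p_i-P_i(x)\|_i+11\sigma_i(x)$.
- In the second passage, the change is an average over $\mathcal F_i^+$, and is at most $10\sigma_i(x)$.
- In the third passage, the change is at most $\sigma_i(x)$ by (6).

Summing proves (4) when $22\sigma_i(x)\le1$ for all $i$. Otherwise its right side is at least one, and (4) is trivial. ∎

**Lemma B.2.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Fix a round and condition on the earlier ones. By Lemma B.1, $\mathcal E_1$ fails with probability at most $He^{-\ell}$.

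The matrix $\Lambda_c^{\phi^\star}$ has mean $\bar\Lambda_c^{(k)}$. After conjugation by $(\bar\Lambda_c^{(k)})^{-1/2}$, its random summands have norm at most $d/\iota$, and its deterministic term can be split into pieces of at most that norm. By Lemma D.3, $\mathcal E_2$ fails with probability at most $MHd\,e^{-\iota/(8d)}\le MHd\,e^{-\ell}$.

Now condition also on lines 1 and 2 of the round, and fix $\phi$. In one summand of $\mathcal L_t(\phi,\phi^\star)$, with discriminator $f$ and local transition $(x,y)$, put
$$D=(\hat P_c^{\phi^\star}(x)-\hat P_c^\phi(x))f,\qquad\eta=f(y)-P_c^\star(x)f.$$
Then $|D|=e_c^\phi(x)$. On $\mathcal E_1$, the summand, including its factor $\frac12$, equals
$$D\eta+D\big(P_c^\star(x)-\hat P_c^{\phi^\star}(x)\big)f+\tfrac12D^2\ \ge\ D\eta+\tfrac14D^2-b_c^\star(x)^2.$$
Order the summands by $(\tau,h,i)$. Each $\eta$ is conditionally centered and lies in an interval of length one. By Hoeffding's lemma, $\exp(-\sum D\eta-\frac18\sum D^2)$ is a supermartingale. Ville's inequality gives $\sum D\eta\ge-\frac18\sum D^2-\iota$ at all times, except with probability $e^{-\iota}$. Thus $\mathcal E_1$ holds and $\mathcal E_3$ fails with probability at most $F^{MH}e^{-\iota}\le e^{-\ell}$.

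Finally, apply Lemma D.4 with $l=\ell+\log F$ to the square of each function in each $\mathcal G_c$, and sum over $c$. Since $2MHl\le\iota$, the event $\mathcal E_4$ fails with probability at most $4MHe^{-\ell}$.

Over all rounds, the failure probability is at most $7RMHd\,e^{-\ell}\le\delta$ by (2). ∎

### B.2 Statistical Guarantees

**Lemma B.3 (Few rounds are bad).** Fewer than $R_0$ rounds are not good.

*Proof.* For positive semidefinite matrices $X_c$, we have $\prod_c\det(I+X_c)\ge1+\sum_c\mathrm{tr}X_c$. Hence $\prod_c\det\bar\Lambda_c^{(k)}$ never decreases, and it at least doubles in each round that is not good.

On the other hand, $\phi_c^\star\phi_c^{\star\top}\preceq d\Sigma_c^{\phi^\star}\preceq\bar\Lambda_c^{(1)}$, so $\bar\Lambda_c^{(R+1)}\preceq N\bar\Lambda_c^{(1)}$. There are therefore at most $MHd\log_2N<R_0$ doublings. ∎

**Lemma B.4 (Error certificate).** On $\mathcal E$, the following hold in every round $k$ for all $\phi,\psi\in\Phi$.

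(a) For $\pi\in\{\pi^\phi,\pi^{(1)},\dots,\pi^{(k-1)}\}$, we have $|\mathrm{Gap}(\pi;P^\star)-\mathrm{Gap}(\pi;\hat P^\phi)|\le2H\,\Gamma(\phi,\phi^\star)$.

(b) $\Gamma(\phi,\psi)\le\sum_c\mathbb E^{\xi^{\phi,\psi}}\big[3e_c^\phi+2e_c^\psi+4b_c^\psi+2b_c^\star\big]$.

*Proof.* Apply (4) with $p_i=\hat P^\phi_{h,i}(x)$, then use the triangle inequality and (3). This gives
$$|(\hat P_h^\phi(x)-P_h^\star(x))V|\le u_h^{\phi,\phi^\star}(x)\quad\text{for all }V\in\mathcal V_{h+1}.\tag{9}$$

(a) Consider one of the recursions (1) for $\pi$. Let $U$ and $\hat U$ be its solutions under $P^\star$ and $\hat P^\phi$, divided by $H$, and write $W=W^{\phi,\phi^\star}$. We show $|U_h-\hat U_h|\le W_h$ by backward induction.

Both $\hat U_{h+1}$ and $W_{h+1}$ belong to $\mathcal V_{h+1}$. The induction hypothesis and two applications of (9) give, at every $x$,
$$|P_h^\star U_{h+1}-\hat P_h^\phi\hat U_{h+1}|\le P_h^\star W_{h+1}+u_h^{\phi,\phi^\star}\le\hat P_h^\phi W_{h+1}+2u_h^{\phi,\phi^\star}.$$
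The sets $\mathcal B_h(s)$ do not depend on the kernel, and $|U_h-\hat U_h|\le1$. This completes the induction. Applying the bound to both values in the gap proves (a).

(b) At the action chosen by $\xi^{\phi,\psi}$, inequality (9) gives
$$W_h^{\phi,\psi}\le2u_h^{\phi,\psi}+u_h^{\phi,\phi^\star}+P_h^\star W_{h+1}^{\phi,\psi}.$$
Unroll this recursion. Then use $u_c^{\phi,\psi}\le e_c^\phi+e_c^\psi+2b_c^\psi$ and $u_c^{\phi,\phi^\star}=e_c^\phi+2b_c^\star$. ∎

**Lemma B.5 (Cost of selecting features).** Let $B\ge MH$, and let $g_1,\dots,g_T\in\mathcal G$ satisfy $\bar S_{t+1}(g_t)\le B$ for all $t$. Then
$$\sum_{t=1}^T\sum_c\mathbb E^{\xi_t}[g_{t,c}]\le2\sqrt{MH\kappa BT\log(1+T)}.$$

*Proof.* We use the fact that nonnegative numbers $a_t$ with partial sums $A_t$ satisfy $\sum_ta_t/(\nu+A_t)\le\log(1+A_T/\nu)$ for $\nu>0$.

*The bound with $d^L\tilde A$.* Let $\rho_{t,c}$ be the law of the input of $c=(h,i)$ under $\xi_t$. For $h\ge2$, conditioning on the previous step shows that
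$$\rho_{t,c}(s[Z_i],a_i)\le\nu_c(s[Z_i],a_i):=\prod_{j\in Z_i}\max_xP^\star_{h-1,j}(s_j\mid x).$$
For $h=1$, let $\nu_c(s[Z_i],a_i)$ be the probability of $s[Z_i]$ under $d_1$. In both cases $\nu_c$ has mass at most $d^L\tilde A$, by Lemma D.2.

Put $A_{t,c}=\sum_{\tau\le t}\rho_{\tau,c}$, and omit terms with $\rho_{t,c}(z)=0$ below. Since $\rho_{t,c}\le\min\{\nu_c,A_{t,c}\}$, we have $\rho_{t,c}/A_{t,c}\le2\nu_c/(\nu_c+A_{t,c})$. Therefore
$$\sum_{t,c,z}\frac{\rho_{t,c}(z)^2}{A_{t,c}(z)}\le2MHd^L\tilde A\log(1+T).$$
The hypothesis gives $\sum_{t,c,z}A_{t,c}(z)g_{t,c}(z)^2\le BT$. Cauchy–Schwarz now proves the bound with $d^L\tilde A$ in place of $\kappa$.

*The bound with $F$.* Put $a_{t,c}=\mathbb E^{\xi_t}[g_{t,c}^2]$, and let $A'_{t,c}$ be the sum of $a_{\tau,c}$ over those $\tau\le t$ with $g_{\tau,c}=g_{t,c}$. Grouping by the at most $2F$ elements of $\mathcal G_c$ gives
$$\sum_{t,c}\frac{a_{t,c}}{1+A'_{t,c}}\le2MHF\log(1+T).$$
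The hypothesis gives $\sum_{t,c}(1+A'_{t,c})\le2BT$. Since $\mathbb E^{\xi_t}[g_{t,c}]\le\sqrt{a_{t,c}}$, Cauchy–Schwarz proves the bound with $F$ in place of $\kappa$. ∎

**Lemma B.6 (Good rounds are accurate).** On $\mathcal E$, if round $k$ is good, then
$$|\mathrm{Gap}(\pi^{(j)};P^\star)-\mathrm{Gap}(\pi^{(j)};\hat P^{(k)})|\le\varepsilon/3\quad\text{for all }j\le k.$$

*Proof.* By $\mathcal E_2$ and goodness, $\bar S_{T+1}(b^\star)\le2\cdot22^2d\iota=968d\iota$. By $\mathcal E_4$, the quantity $B_t=S_t(b^\star)+\iota$ is at most $1938d\iota$.

Antisymmetry and $\mathcal E_3$ give $\max_\psi\mathcal L_t(\phi^\star,\psi)\le B_t$. By the choice of $\phi_t$,
$$\tfrac18S_t(e^{\phi_t})-B_t\le\mathcal L_t(\phi_t,\phi^\star)\le\max_\psi\mathcal L_t(\phi_t,\psi)\le B_t.$$
Thus $S_t(e^{\phi_t})\le16B_t$, and
$$S_t(u^{\phi_t,\phi^\star})\le2S_t(e^{\phi_t})+8S_t(b^\star)\le40B_t\le\beta.$$
So $\phi^\star$ is feasible in the choice of $\psi_t$. It follows that
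$$\Gamma(\phi_t,\phi^\star)\le\Gamma(\phi_t,\psi_t),\qquad S_t(u^{\phi_t,\psi_t})\le\beta.$$

Each of the four tuples $g\in\{e^{\phi_t},e^{\psi_t},b^{\psi_t},b^\star\}$ is pointwise at most $u^{\phi_t,\phi^\star}+u^{\phi_t,\psi_t}$. Hence $S_t(g)\le4\beta$, and $\mathcal E_4$ gives $\bar S_{t+1}(g)\le8\beta+\iota+MH\le10\beta$.

Combine Lemma B.4(b), whose coefficients sum to $11$, with four applications of Lemma B.5:
$$\Gamma(\phi_{t^\star},\phi^\star)\le\frac1T\sum_t\Gamma(\phi_t,\psi_t)\le22\sqrt{\frac{10MH\kappa\beta\ell}{T}}\le\frac\varepsilon{6H}.$$
Lemma B.4(a) with $\phi=\phi_{t^\star}$ completes the proof. ∎

**Proof of Theorem 4.1.** Work on $\mathcal E$, which has probability at least $1-\delta$. By Lemma B.3, some round $j^\star\le R_0$ is good. Since $\mathrm{Gap}(\pi^{(j^\star)};\hat P^{(j^\star)})\le0$, Lemma B.6 gives $\mathrm{Gap}(\pi^{(j^\star)};P^\star)\le\varepsilon/3$.

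More than half of the last $2R_0$ rounds are good. So for each $j\le R_0$, the median computed by the algorithm is within $\varepsilon/3$ of $\mathrm{Gap}(\pi^{(j)};P^\star)$. The returned policy therefore has gap at most $\varepsilon/3+2\varepsilon/3=\varepsilon$. In the NE case it is a product policy by construction.

Round $k$ uses $H(k-1)T+T$ episodes. The total is at most
$$HR^2T=O(M^3H^6d^3\kappa\iota\ell^3/\varepsilon^2),$$
and $\iota=O(M(d+H\log3F)\ell)$. ∎

## Appendix C. Analysis of the Lower Bound

### C.1 Construction

One player must find a profitable configuration of its neighborhood. Let
$$b=\lceil\log_2d\rceil,\quad h_0=Lb+2,\quad\gamma=5\varepsilon/H\le\tfrac12,\quad K=\min\{F,d^L\lfloor\tilde A/2\rfloor\},\quad J=\lfloor F/K\rfloor.$$
Note that $\max\{2,\kappa/3\}\le K\le\kappa$.

Players $1,\dots,L$ are *registers*. Each holds a value in $\{0,\dots,d-1\}$, initially $0$, and register $j$ has neighborhood $\{j,L+1\}$. The local state of register 1 also contains a *context* $\zeta\in\{\pm1\}^J$, redrawn uniformly and independently at every transition.

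Player $L+1$ is the *controller*. Its local state is a bit, initially $0$, and its neighborhood is $[L]$. Its action consists of an index in $[\lfloor\tilde A/2\rfloor]$ and a sign $\alpha\in\{\pm1\}$. The actions of all other players have no effect, and any remaining players have a constant state. A *site* is a tuple of register values together with an index. Fix a set of $K$ sites.

For each of these sites $z$ and each $\theta\in[J]$, define a game as follows.

- At every step other than $h_0$, the controller's next bit is $(1+\alpha)/2$.
- At steps $(j-1)b+2,\dots,jb+1$, register $j$ doubles its value and adds the controller's bit, modulo $d$. At step $h_0+1$, register 1 copies that bit. Register values are otherwise unchanged.
- At step $h_0$, the controller's next bit is $1$ with probability $\frac12+\gamma\alpha\zeta_\theta\mathbf 1\{\text{the current site is }z\}$.
- At each step $h\ge h_0+2$, the controller earns $1$ if register 1 holds the value $1$. All other rewards are zero.

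For each factor, take as feature the distribution of its next value or bit, padded to a vector in $\mathbb R^d$. The emissions are standard basis vectors, multiplied by $2^{-J}$ for register 1, and are common to all games. Only the factor $(h_0,L+1)$ varies, and it has at most $KJ\le F$ possible features.

### C.2 Proof of Theorem 4.2

*An equilibrium reveals the site.* Let $p_z(\pi)$ be the probability that $\pi$ visits site $z$ at step $h_0$. It does not depend on the game. There are $H'=H-Lb-3\ge H/2$ paid steps, so the controller's value in game $(z,\theta)$ is at most $H'(\frac12+\gamma p_z(\pi))$.

By a unilateral deviation, the controller can write any values into the registers, visit $z$ and play $\alpha=\zeta_\theta$. This earns $H'(\frac12+\gamma)$. Under each of the three notions, a gap of at most $\varepsilon$ therefore forces $p_z(\pi)\ge3/5$.

*Reduction to testing.* Let $\mathbb P_0$ be the law of the algorithm's run when $\gamma$ is replaced by $0$, and let $m=\lfloor8n/K\rfloor$. Let $E_z$ be the event that $z$ is visited at step $h_0$ in more than $m$ episodes, or that the output has $p_z>1/2$. Then
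$$\sum_z\mathbb P_0(E_z)\le\frac n{m+1}+1\le\frac K8+1.$$
Since $K\ge2$, we can fix a site $z$ with $\mathbb P_0(E_z)\le5/8$.

Let $\mathbb P_\theta$ be the law of the run in game $(z,\theta)$, modified so that only the first $m$ visits to $z$ are biased. Runs outside $E_z$ have the same probability with or without this modification, so $\mathbb P_\theta(E_z)\ge3/4$. The mixture $\bar{\mathbb P}=J^{-1}\sum_\theta\mathbb P_\theta$ is thus at total variation distance at least $1/8$ from $\mathbb P_0$. Hence
$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\ge1/16.\tag{10}$$

*Two bounds on the divergence.* Let $X_{\theta,t}$ be the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ after $t$ episodes, and let $\bar X_t=J^{-1}\sum_\theta X_{\theta,t}$. Each of the first $m$ visits to $z$ multiplies $X_\theta$ by $1+2\gamma\alpha\zeta_\theta Y$, where $Y\in\{\pm1\}$ encodes the new bit. Under $\mathbb P_0$, $Y$ is a fair sign independent of the past.

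Put $v=32\gamma^2n/K$. Dividing $X_{\theta,t}^2$ by $1+4\gamma^2$ for each such visit gives a $\mathbb P_0$-martingale. Therefore
$$\mathbb E_0X_{\theta,t}^2\le(1+4\gamma^2)^m\le e^v.$$
By convexity, the divergence in (10) is at most $e^v-1$, so $v\ge\log(17/16)$.

For the second bound, the increment $\bar X_t-\bar X_{t-1}$ is either zero or $\pm2\gamma J^{-1}\sum_\theta X_{\theta,t-1}\zeta_\theta$. Here $\zeta$ is the context at step $h_0$ of episode $t$, which is uniform and independent of earlier episodes. The second moment of the increment is thus at most $4\gamma^2e^v/J$. By orthogonality of martingale increments and (10),
$$\frac1{16}\le\frac{4\gamma^2ne^v}J=\frac{Kve^v}{8J}\le\frac{Ke^{2v}}{16J}.$$
Since $J\ge F/(2K)$ and $K\le\kappa$, this gives $v\ge\frac12\log(F/(2\kappa^2))$.

The two bounds together give $v=\Omega(\log(2+F/\kappa^2))$. Finally, $n=KvH^2/(800\varepsilon^2)$ and $K\ge\kappa/3$. ∎

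## Appendix D. Auxiliary Lemmas

**Lemma D.1** (Kiefer and Wolfowitz, 1960). For every finite set spanning $\mathbb R^{d'}$, there is a distribution $\varpi$ on the set such that $\Sigma=\mathbb E_{v\sim\varpi}[vv^\top]$ is invertible and $v^\top\Sigma^{-1}v\le d'$ for every $v$ in the set.

**Lemma D.2.** A finite stochastic matrix $P$ of rank at most $d$ satisfies $\sum_y\max_xP(y\mid x)\le d$.

*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose a basis of the row space that consists of rows and has maximal absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Every row is therefore pointwise at most their sum, which has mass at most $d$. ∎

**Lemma D.3** (Matrix Chernoff; Tropp, 2012). Let $X_\tau$ be independent positive semidefinite matrices of dimension at most $d$, with $\|X_\tau\|\le a$ and $\sum_\tau\mathbb EX_\tau=I$. Then $\Pr(\lambda_{\min}(\sum_\tau X_\tau)\le\frac12)\le de^{-1/(8a)}$.

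**Lemma D.4.** Let $X_\tau\in[0,1]$ be an adapted sequence with conditional means $\bar X_\tau$. With probability at least $1-2e^{-l}$, all partial sums satisfy
$$\sum X_\tau\le2\sum\bar X_\tau+l,\qquad\sum\bar X_\tau\le2\sum X_\tau+2l.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_\tau-2\bar X_\tau)$ and $\exp\sum(\bar X_\tau/2-X_\tau)$ are nonnegative supermartingales starting at one. By Ville's inequality, each ever exceeds $e^l$ with probability at most $e^{-l}$. ∎
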